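\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\operatorname{Im}}

\title{The Optimal Interception Point in Active Target Defense\\ with a Fast Defender: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the planar differential game in which an Attacker missile chases a slower Target and is chased by a faster Defender. The agents have simple motion and point capture is required. The payoff is the Attacker-Target separation at interception, or zero if there is no interception. Garcia, Casbeer, and Pachter located the optimal interception point on an Apollonius circle by means of a sixth order equation. We derive their result from one linear relation between the headings, treating at once a Target that starts inside or outside the circle. The tangential component of the relation is the sixth order equation. When the Target's speed is above the critical value, the same relation yields a strategy for each side, and elementary inequalities show that these strategies form a saddle point against arbitrary measurable controls. Neither co-states nor the Hamilton-Jacobi-Isaacs equation are needed.
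\end{abstract}

\section{Introduction} \label{sec:intro}
Many pursuit-evasion games with simple motion have a natural geometric solution, in which the agents fly straight to a distinguished point of an Apollonius circle \cite{Isaacs}. Finding that point is an exercise in calculus. Most of the work lies in showing that no agent can do better by maneuvering.

The active target defense game involves a Target ($T$), an Attacker ($A$), and a Defender ($D$). The paper \cite{Allerton} considered missiles of equal speed. Garcia, Casbeer, and Pachter \cite{Fast} treated a faster Defender. Their main result, Theorems 1 and 2 of \cite{Fast}, states that the optimal interception point is given by the best root of an explicit sixth order equation. They first reduce the game to an optimization over the Apollonius circle, separately for a Target outside and inside of it. They then write the cost by the law of cosines, differentiate, and convert to complex exponentials. The reduction, Propositions 3 and 4 of \cite{Fast}, presumes that every agent selects an aimpoint on the circle, and it is supported by an informal discussion.

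Saddle-point strategies for equal missile speeds were developed in \cite{TAC}, \cite{Complete}. The established method of verification is to derive a candidate Value function from the co-state equations, prove that it is continuously differentiable, and substitute its gradient into the Hamilton-Jacobi-Isaacs (HJI) equation; see \cite{Complete}. The recent three-dimensional study \cite{Zhao} also relies on the HJI equation. The fast Defender was taken up again in \cite{IET}, whose text we have not been able to consult.

A related line of work concerns a fast defender and a fixed convex target set. There the defender aims at the point of the current Apollonius circle nearest to the set. This rule goes back to the geometric method of \cite{Isaacs} and is analyzed in \cite{Lee}, \cite{Fu}. The authors of \cite{Dorothy} replaced the HJI equation by a Lyapunov argument that confines an evader to any neighborhood of its initial Apollonius disk. Our Defender uses the classical rule for a half-plane, and our estimate for it is a half-plane version of the argument in \cite{Dorothy}. Those results concern payoffs determined by the place of capture, so they do not supply the Attacker's answer to a maneuvering Target.

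In this paper the result of \cite{Fast} is obtained from the single relation \eqref{eq:snell}, which is Snell's law of refraction in vector form. It is the first order condition used in \cite{Fast}, and we claim no novelty for the condition itself. The simplification comes from keeping it as a relation between vectors. Its tangential component gives the sixth order equation in a few lines, in product form, for both positions of the Target and without trigonometry (Theorem \ref{th:sextic}). The full relation replaces the HJI verification whenever the Target's speed is above the critical value (Theorem \ref{th:saddle}). The main new ingredient, for which we know no earlier source, is the Attacker's strategy. It is pure pursuit of a weighted mean of the Target and the Defender, with constant \textit{complex} weights chosen so that this mean is never faster than the Attacker. No result of the cited papers is used in the proofs.

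Section \ref{sec:game} describes the game and Section \ref{sec:speed} computes the critical speed ratio. Both theorems are proved in Section \ref{sec:strategies}. Section \ref{sec:examples} contains two exact examples and Section \ref{sec:concl} concludes.

\section{Differential Game} \label{sec:game}
Identify the plane with $\mathbb{C}$ and write $\ip{p}{q}=\operatorname{Re}(\bar pq)$. The positions $T$, $A$, $D$ start at $T_0$, $A_0$, $D_0$, where $A_0\neq D_0$. The headings are measurable functions of time and the normalized speeds are
\begin{align}
 |\dot T|=\alpha,\quad |\dot A|=1,\quad |\dot D|=\beta,\qquad 0<\alpha<1<\beta. \nonumber
\end{align}
Play ends at the first time $t_f$ when $A=D$ or $A=T$. The Target-Defender team maximizes the payoff $|T(t_f)-A(t_f)|$ and the Attacker minimizes it. Interception is the team's task, so a play that never ends has payoff zero. A \textit{saddle point with value $V$} is a pair of strategies, one securing at least $V$ for the team and the other conceding at most $V$ for the Attacker, against all controls of the opponent.

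Place the origin at the point $(\beta^2A_0-D_0)/(\beta^2-1)$ and choose the real axis so that
\begin{align}
 A_0=M>0,\qquad D_0=\beta^2M,\qquad T_0=Nl, \nonumber
\end{align}
where $N\geq0$ and $l=e^{i\lambda}$. With $r=\beta M$, every point $P$ satisfies
\begin{align}
 \beta^2|P-A_0|^2-|P-D_0|^2=(\beta^2-1)(|P|^2-r^2). \label{eq:apollonius}
\end{align}
Hence the Apollonius circle $\mathcal{C}$, on which $|P-D_0|=\beta|P-A_0|$, is the circle $|P|=r$. In \cite{Fast} the radius is denoted by $r_A$ and $1/\beta$ by $\gamma$.

Let $\sigma=1$ if $T_0$ is outside $\mathcal{C}$ and $\sigma=-1$ if it is inside, and define
\begin{align}
 J(P)=\alpha|P-A_0|+\sigma|P-T_0|. \label{eq:J}
\end{align}
The two costs of \cite{Fast} are the functions $J(re^{i\varphi})$ for $\sigma=\pm1$. A point of $\mathcal{C}$ is called \textit{optimal} if it minimizes $J$ on $\mathcal{C}$ when $\sigma=1$, or maximizes $J$ on $\mathcal{C}$ when $\sigma=-1$. Such a point exists by compactness, and $J^*$ denotes its cost.

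\section{Critical Speed Ratio} \label{sec:speed}
The analysis of the strategies requires $J^*>0$. This is exactly the survival condition of \cite{Fast}.

\begin{proposition} \label{prop:speed}
Let $T_0\notin\mathcal{C}$. Then $J^*>0$ if and only if
\begin{align}
 \alpha>\alpha_c:=\frac{|T_0-D_0|-\beta|T_0-A_0|}{|A_0-D_0|}. \label{eq:critical}
\end{align}
\end{proposition}
\textit{Proof}.
If $T_0$ is outside $\mathcal{C}$, then $J^*>0$, and $\alpha_c<0$ by \eqref{eq:apollonius}. If $T_0$ is inside, then $\alpha_c>0$, and we use the identity behind Ptolemy's inequality:
\begin{align}
 (D_0-A_0)\frac{P-T_0}{P-A_0}=(D_0-T_0)+(T_0-A_0)\frac{P-D_0}{P-A_0}. \nonumber
\end{align}
As $P$ runs over $\mathcal{C}$, the last fraction takes every value of modulus $\beta$. So the minimum of $|P-T_0|/|P-A_0|$ on $\mathcal{C}$ is $\alpha_c$, and $J$ is positive somewhere on $\mathcal{C}$ exactly when $\alpha>\alpha_c$. $\square$

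\section{Optimal Strategies} \label{sec:strategies}
Given a point $I=rz$ of $\mathcal{C}$, put $\tau=|I-A_0|$ and $\rho=\sigma|I-T_0|$. Define unit vectors $u$, $v$, $w$ by
\begin{align}
 A_0=I-\tau u,\quad T_0=I+\rho v,\quad D_0=I-\beta\tau w. \label{eq:headings}
\end{align}
The headings $u$ and $w$ bring both missiles to $I$ at time $\tau$. The heading $v$ takes the Target away from $I$ if it starts outside $\mathcal{C}$, and toward $I$ if it starts inside. In both cases $J(I)=\rho+\alpha\tau$.

\subsection{The Interception Point}
For points $P$ and $Q$ define the polynomial
\begin{align}
 G_{P,Q}(z)=(\bar Pz^2-P)^2(rz-Q)(r-\bar Qz). \nonumber
\end{align}
The next statement comprises Theorems 1 and 2 of \cite{Fast}.

\begin{theorem} \label{th:sextic}
Let $0<\alpha<1<\beta$ and $T_0\notin\mathcal{C}$. If $I=re^{i\varphi^*}$ is optimal, then $z=e^{i\varphi^*}$ solves
\begin{align}
 G_{T_0,A_0}(z)-\alpha^2G_{A_0,T_0}(z)=0. \label{eq:sextic}
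\end{align}
Thus, among the arguments of the roots of \eqref{eq:sextic}, $\varphi^*$ is one that minimizes $J(re^{i\varphi})$ if the Target starts outside $\mathcal{C}$, and one that maximizes it if the Target starts inside.
\end{theorem}
\textit{Proof}.
The gradient of \eqref{eq:J} at $I$ is $\alpha u-v$, and it is normal to $\mathcal{C}$. Hence
\begin{align}
 v=\alpha u+kz \label{eq:snell}
\end{align}
for some real $k$. In particular $\im(v\bar z)=\alpha\im(u\bar z)$. Since $|z|=1$, we have $G_{P,Q}(z)=-4z^3(\im(P\bar z))^2|I-Q|^2$. Since $I\bar z$ is real, \eqref{eq:headings} turns the left side of \eqref{eq:sextic} into
\begin{align}
 -4z^3\rho^2\tau^2\big[(\im(v\bar z))^2-\alpha^2(\im(u\bar z))^2\big]=0. \nonumber
\end{align}
The angle $\varphi^*$ is best among all angles, so it is best among the arguments of the roots. $\square$

To see that \eqref{eq:sextic} is the equation printed in \cite{Fast}, write $G_{P,Q}$ as
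\begin{align}
 (\bar P^2z^4-2|P|^2z^2+P^2)\big(\!-r\bar Qz^2+(r^2+|Q|^2)z-rQ\big). \nonumber
\end{align}
After division by $\alpha^2M^2$, equation \eqref{eq:sextic} reads $\sum_{j=0}^6c_jz^j=0$, where $c_{6-j}=\bar c_j$ and, with $\kappa=N^2/(\alpha M)^2$,
\begin{align}
 c_6&=Nr/l-\kappa Mr/l^2 \nonumber\\
 c_5&=\kappa(r^2+M^2)/l^2-r^2-N^2 \nonumber\\
 c_4&=\kappa Mr(2-1/l^2)+Nr(l-2/l) \nonumber\\
 c_3&=2(r^2+N^2)-2\kappa(r^2+M^2). \nonumber
\end{align}
These are the coefficients of \cite[eq. (41)]{Fast}. They never all vanish: $c_6=0$ only for $T_0=0$ or $T_0=\alpha^2M$, and then $c_5$ equals $-r^2$ or $(\alpha^2-1)(r^2-\alpha^2M^2)$, respectively.

This completes the proof of the two theorems as they are stated in \cite{Fast}. The rest of the section proves that the point they describe is also optimal in the differential game. Time derivatives are understood almost everywhere.

\subsection{Strategy of the Target-Defender Team}
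The Target holds the heading $v$, while the Defender guards the tangent to $\mathcal{C}$ at $I$:
\begin{align}
 \dot T=\alpha v,\qquad \dot D=\beta\frac{z+\beta n}{|z+\beta n|},\qquad n=\frac{A-D}{|A-D|}. \label{eq:team}
\end{align}
This feedback is smooth while $A\neq D$, so it determines a unique motion against each control of the Attacker.

\begin{proposition} \label{prop:team}
Suppose that $I\in\mathcal{C}$ satisfies \eqref{eq:snell} with $k>0$, and that $J(I)>0$. Under \eqref{eq:team} the Defender intercepts the Attacker in finite time, and $|T-A|\geq J(I)$ throughout the play.
\end{proposition}
\textit{Proof}.
Since $z$ and $n$ are unit vectors, $m:=|z+\beta n|=|\beta z+n|\geq\beta-1$. The function $\Phi=\ip{z}{A-D}+\beta|A-D|$ is nonnegative, and
\begin{align}
 \dot\Phi=\ip{z+\beta n}{\dot A}-\beta m\leq-(\beta-1)^2. \nonumber
\end{align}
So play ends in finite time. Moreover,
\begin{align}
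 \frac{d}{dt}\big[\Phi+(\beta^2-1)\ip{z}{A}\big]=\beta\ip{\beta z+n}{\dot A}-\beta m\leq0. \nonumber
\end{align}
Because $D_0=\beta^2A_0$, the bracket starts at $\beta|A_0-D_0|=(\beta^2-1)r$. Hence $\ip{z}{A}\leq r$, that is, $\ip{z}{I-A}\geq0$. Also $\ip{u}{I-A}\geq\tau-t$, since the Attacker has unit speed. Now \eqref{eq:snell} gives
\begin{align}
 |T-A|&\geq\ip{v}{T-A} \nonumber\\
 &=\ip{v}{T-I}+\alpha\ip{u}{I-A}+k\ip{z}{I-A} \nonumber\\
 &\geq(\rho+\alpha t)+\alpha(\tau-t)=J(I). \label{eq:lower}
\end{align}
As $J(I)>0$, play can end only by interception. $\square$

\subsection{Strategy of the Attacker}
By \eqref{eq:headings},
\begin{align}
 \beta\tau(\beta u-w)=\beta^2(I-A_0)-(I-D_0)=(\beta^2-1)rz. \nonumber
\end{align}
So if \eqref{eq:snell} holds with $k>0$, then $kz=\mu(\beta u-w)$ for some $\mu>0$, and \eqref{eq:snell} becomes
\begin{align}
 v+\mu w=(\alpha+\beta\mu)u. \label{eq:balance}
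\end{align}
With these constants define
\begin{align}
 Z&=\bar v(T-A)+\mu\bar w(D-A) \label{eq:Z1}\\
  &=\bar v(T-I)+\mu\bar w(D-I)-(\alpha+\beta\mu)\bar u(A-I), \label{eq:Z2}
\end{align}
where the second line uses the conjugate of \eqref{eq:balance}. The Attacker steers by
\begin{align}
 \dot A=uZ/|Z|. \label{eq:attacker}
\end{align}
This is pure pursuit of the point $(\bar vT+\mu\bar wD)/(\bar v+\mu\bar w)$. Should $Z$ reach zero, the Attacker holds the heading $u$ until $|Z|=J(I)$ and then resumes \eqref{eq:attacker}. Since $\dot Z$ is bounded, these switches cannot accumulate when $J(I)>0$, and the motion is well defined.

\begin{proposition} \label{prop:attacker}
Suppose that $I\in\mathcal{C}$ satisfies \eqref{eq:snell} with $k>0$, and that $J(I)>0$. Under the above strategy the payoff is at most $J(I)$.
\end{proposition}
\textit{Proof}.
By \eqref{eq:headings} and \eqref{eq:Z2}, $Z(0)=\rho-\beta\mu\tau+(\alpha+\beta\mu)\tau=J(I)$. While \eqref{eq:attacker} is in force, \eqref{eq:Z2} gives
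\begin{align}
 \frac{d}{dt}|Z|\leq|\dot T|+\mu|\dot D|-(\alpha+\beta\mu)=0. \nonumber
\end{align}
Together with the switching rule, this keeps $|Z|\leq J(I)$ at all times. At interception $D=A$, so $|T-A|=|Z|\leq J(I)$ by \eqref{eq:Z1}. Every other outcome has payoff zero. $\square$

\subsection{The Saddle Point}
\begin{theorem} \label{th:saddle}
Let $0<\alpha<1<\beta$, $T_0\notin\mathcal{C}$, and $\alpha>\alpha_c$. The optimal point $I$ is unique, and the two strategies built from it form a saddle point of the game of Section \ref{sec:game} with value $J^*$. When both are used, the agents hold the headings \eqref{eq:headings} and interception takes place at $I$.
\end{theorem}
\textit{Proof}.
Let $I$ be optimal. Then \eqref{eq:snell} holds, and $J(I)>0$ by Proposition \ref{prop:speed}. Since
\begin{align}
 k\ip{v}{z}=\ip{v}{v-\alpha u}\geq1-\alpha>0, \nonumber
\end{align}
we have $k>0$ provided that $\ip{v}{z}\geq0$. This is clear if $T_0$ is inside $\mathcal{C}$. If $T_0$ is outside and $\ip{v}{z}<0$, then the segment from $I$ to $T_0$ meets $\mathcal{C}$ at a second point $P$. There $J(P)\leq J(I)-(1-\alpha)|P-I|$, contradicting optimality. Hence $k>0$, and Propositions \ref{prop:team} and \ref{prop:attacker} give the saddle point.

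Along the straight motions with headings \eqref{eq:headings} we have $Z=J^*$, $n=-1$, and $z+\beta n=(I-D_0)/r$ for $t<\tau$. These motions therefore solve \eqref{eq:team} and \eqref{eq:attacker}, and they end with $A=D=I$.

Finally, let $I'$ be any optimal point, and play the Attacker's strategy for $I'$ against the team's strategy for $I$. The payoff is $J^*$, so \eqref{eq:lower} is an equality at $t_f$, which forces $\dot A=u$ throughout. But the Attacker's heading is continuous near $t=0$ and initially points to $I'$. A ray from $A_0$ meets $\mathcal{C}$ only once, so $I'=I$. $\square$

\textit{Remark 1}. Propositions \ref{prop:team} and \ref{prop:attacker} do not assume that $I$ is optimal. If a point $I$ meets their hypotheses, then $J^*>0$ and $J(I)$ is the value of the game, so $I$ is the optimal point by Theorem \ref{th:saddle}. A root of \eqref{eq:sextic} can thus be certified without computing the others.

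\textit{Remark 2}. The case $T_0\in\mathcal{C}$ is not part of the theorems of \cite{Fast}, but the same strategies cover it. Take $I=T_0$ and $\rho=0$, and define $v$ by \eqref{eq:snell}, with $k>0$ chosen so that $|v|=1$. The proofs of Propositions \ref{prop:team} and \ref{prop:attacker} apply unchanged and give the value $\alpha|T_0-A_0|$.

\section{Examples} \label{sec:examples}
Let $\alpha=7/15$, $\beta=4/3$, $A_0=9$, and $D_0=16$, so that $r=12$. For $I=12i$ we have $\tau=15$, $u=(-3+4i)/5$, and $w=(-4+3i)/5$. The heading $v=(-7+24i)/25$ satisfies \eqref{eq:snell} with $k=44/75$ and \eqref{eq:balance} with $\mu=44/35$.

\textit{Example 1. Target outside the circle}. Let $T_0=I+25v=-7+36i$. By Remark 1 the optimal point is $I$, and the value is $25+7=32$. At $z=i$ both $G_{T_0,A_0}$ and $\alpha^2G_{A_0,T_0}$ equal $44100i$, in agreement with Theorem \ref{th:sextic}.

\textit{Example 2. Target inside the circle}. Let $T_0=I-5v=(7+36i)/5$, for which $\alpha_c\approx0.331<\alpha$. The optimal point is again $I$, and the value is $-5+7=2$. Both terms of \eqref{eq:sextic} now equal $1764i$ at $z=i$. The Target passes through $I$ at time $75/7$, ahead of the interception at time $15$.

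\section{Conclusions} \label{sec:concl}
The sixth order equation for the interception point was obtained as the squared tangential component of one relation between the headings, for a Target on either side of the Apollonius circle. For point capture and a Target above the critical speed, the same relation proved that this point is optimal against all maneuvers. Both strategies use only measured positions and constants computed from the initial state. The dependence of the optimal point on the state is therefore never differentiated, and no regularity of the Value function has to be established.

\end{document}
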